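\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rmax}{\mathbb{R}_{\max}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Short Proofs for the Descent Method in Tropical Linearly Factorized Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In the tropical semiring, ``$\max$'' plays the role of the sum and ``$+$'' that of the product.
Tropical linearly factorized programming asks for the minimum of a product of tropical linear forms over a monomial, under two-sided tropical linear inequalities.
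Nishida characterized its local optima by tangent digraphs and proved that a local optimum of a non-degenerate integer instance can be found in pseudo-polynomial time.

We give a simpler proof of these results, with the same complexity bounds.
Once the value of every row is recorded as an extra coordinate, the objective function is linear.
The optimality test for non-degenerate problems then follows from one identity, the reduced-cost formula of the network simplex method.
The test is valid at every feasible point, so the algorithm no longer has to construct a spanning tree.
The characterization for general problems follows by passing to level sets.
\end{abstract}

\section{Introduction}

The tropical semiring $\Rmax$ is obtained from $\R\cup\{-\infty\}$ by taking $a\oplus b:=\max(a,b)$ as the sum and $a\otimes b:=a+b$ as the product.
Linear programs over $\Rmax$ have constraints of the form $A^+\otimes x\geq A^-\otimes x$~\cite{BA}, and deciding their feasibility is equivalent to solving a mean-payoff game~\cite{AkGG}.

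Nishida~\cite{Nishida} combined these constraints with the dual objective function of a transportation problem.
The result, called tropical linearly factorized programming (TLFacP), reads in ordinary notation
\begin{alignat}{2}
&\text{minimize}&\qquad& f(x):=\sum_{k=1}^p\mu^+_k\max_j(c_{k,j}+x_j)-\sum_{j=1}^n\mu^-_jx_j, \label{eq:obj}\\
&\text{subject to}&& \max_j(a^+_{i,j}+x_j)\geq\max_j(a^-_{i,j}+x_j),\qquad i=1,\dots,m. \label{eq:con}
\end{alignat}
The data are $A^\pm\in\Rmax^{m\times n}$, $C\in\Rmax^{p\times n}$, $\mu^+\in\Z_+^p$, and $\mu^-\in\Z_+^n$, with $\sum_k\mu^+_k=\sum_j\mu^-_j=:D\geq1$.
We write $r_A$ for the number of finite entries of $A^+$ and $A^-$ together, and $r_C$ for that of $C$.

Global minimization is NP-hard~\cite{Nishida}, and the main theorem of~\cite{Nishida} concerns local optima of non-degenerate problems.
It states that a feasible descent direction can be found by deleting one edge from a tree, in $O(r_A+r_C)$ time.
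Moreover, when the finite matrix entries are integers of absolute value at most $M$, the resulting method finds a local optimum or detects unboundedness in $O((m+n)(r_A+r_C)MD)$ time.

\subsection{Our Results}

We give a short proof of this theorem (Theorems~\ref{thm:forest} and~\ref{thm:main}).

The proof in~\cite{Nishida} has three stages.
First, an induction based on the L-convexity of $f$ and the tropical convexity of the feasible set turns an improving perturbation into an indicator vector.
Second, a preliminary procedure moves to a point whose tangent digraph is a spanning tree.
Third, an improving indicator vector is reduced to a connected one, and a case analysis of its boundary produces the edge to be deleted.

Our proof uses none of these stages.
We write $f(y)-f(x)$ as a linear combination of the slacks at $y$ of the edges that are tight at $x$; see~\eqref{eq:key}.
The optimality test amounts to reading the signs of the coefficients.
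This works for forests as well as for trees, so the descent can start at any feasible point.
The iterations are counted by showing that an objective value below $-2nMD$ proves unboundedness.
The only external result is the algorithm of Brim et al.~\cite{Brim}, which supplies the initial feasible point, as it does in~\cite{Nishida}.

For problems that may be degenerate, we also recover the characterizations of local optima by indicator vectors and by minimum cuts (Theorem~\ref{thm:local} and Corollary~\ref{cor:cut}).
The proof of the main theorem does not depend on them.

\subsection{Related Works}

The descent framework, the step size, and the acyclicity argument of Proposition~\ref{prop:acyclic} are taken from~\cite{Nishida}.
Tangent digraphs go back to the tangent cones and hypergraphs of Allamigeon, Gaubert, and Goubault~\cite{AGG} and to the tropical simplex method of Allamigeon et al.~\cite{ABGJ}, which also moves along indicator vectors read from a forest.

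The tools that shorten the proof are classical.
Adjoining the row values to a point places it in the envelope polyhedron of Develin and Sturmfels~\cite{DS}.
Joswig and Loho~\cite{JL} related this polyhedron to tangent digraphs.
They also described the generators of the cone defined by a digraph as indicator vectors, and noted that a tree gives a simplicial cone.
That is the geometry behind~\eqref{eq:key}.
The identity itself is the expression of a linear objective function in nonbasic variables, familiar from the network simplex method~\cite{AMO}; see~\cite{Balinski} for pivoting on dual transportation polyhedra.
The level-set formula~\eqref{eq:level} is the one underlying the Lov\'asz extension~\cite{Lovasz}.
Our contribution is to show that these linear tools apply directly to the non-convex problem \eqref{eq:obj}--\eqref{eq:con}.

\subsection{Organization}

Section~2 fixes notation and recalls how a feasible point is found.
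Section~3 makes the objective function linear.
Section~4 describes a descent step and treats general problems.
Section~5 proves the main theorem; of Section~4 it needs only Lemma~\ref{lem:step}.
Section~6 contains closing remarks.

\section{Preliminaries on Tropical Linear Algebra}

Let $[n]:=\{1,\dots,n\}$, and let $\chi_X$ be the indicator vector of a set $X$.
The tropical matrix-vector product is $(A\otimes x)_i:=\max_j(a_{i,j}+x_j)$.
The support of $x\in\Rmax^n$ is the set of indices of its finite entries.
Running times count arithmetic operations.
An \emph{integer instance} is one in which all finite entries of $A^\pm$ and $C$ are integers, and $M\geq1$ bounds their absolute values.

We quote the following result on minimum initial credits in energy games.

\begin{proposition}[Brim et al.~\cite{Brim}]\label{prop:brim}
Consider a digraph with $\nu$ vertices, $\eta$ arcs, no sink, and integer arc weights $\omega$ of absolute value at most $M$.
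Let each vertex be declared existential or universal.
Consider the functions $g$ from the vertices to $\Z_+\cup\{\infty\}$ that satisfy $g(v)\geq g(v')-\omega(v,v')$ for some arc leaving each existential vertex $v$ and for every arc leaving each universal vertex $v$.
There is a pointwise least such function.
Its finite values are at most $\nu M$, and it can be computed in $O(\nu\eta M)$ time.
\end{proposition}

The standard translation between inequalities and games~\cite{AkGG} gives the form that we need.

\begin{corollary}\label{cor:start}
For an integer instance, a solution of~\eqref{eq:con} whose support contains that of every solution can be found in $O((m+n)(r_A+m+n)M)$ time.
Its finite entries are integers in $[-(m+n)M,0]$.
\end{corollary}

\begin{proof}
Take universal vertices $j\in[n]$ with loops of weight $0$, and existential vertices $w_1,\dots,w_m$ with loops of weight $-1$.
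For the finite entries, add arcs $(j,w_i)$ of weight $-a^-_{i,j}$ and $(w_i,j)$ of weight $a^+_{i,j}$.
With $x_j:=-g(j)$, the conditions on $g$ become $(A^-\otimes x)_i\leq-g(w_i)\leq(A^+\otimes x)_i$.
Every solution of~\eqref{eq:con} comes from such a $g$ after it is rounded down and a large integer is subtracted from all entries.
Hence the least $g$ gives the largest support.
\end{proof}

\section{Basic Results on Tropical Linearly Factorized Programming}

Following~\cite{Nishida}, a solution of~\eqref{eq:con} is \emph{feasible} if $x_j$ is finite whenever $\mu^-_j>0$.
It is a \emph{local optimum} if it minimizes $f$ among all nearby solutions with the same support.
Columns outside the support can thus be deleted, and we work with the set $S$ of solutions in $\R^n$.
We return to this reduction in the proof of Theorem~\ref{thm:main}.

Put $a_{i,j}:=\max(a^+_{i,j},a^-_{i,j})$ and $Q=(q_{\ell,j}):=\begin{psmallmatrix}C\\A\end{psmallmatrix}$.
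The rows of $Q$ are indexed by $U=\{u_1,\dots,u_p\}$ and $W=\{w_1,\dots,w_m\}$, and its columns by $V=[n]$.
Let $\G$ be the bipartite graph on $N:=U\cup V\cup W$ with an edge $\{\ell,j\}$ for each finite $q_{\ell,j}$.
We assume only that $\G$ has no isolated vertex, whereas~\cite{Nishida} assumes that it is connected.
In particular, $|N|=O(r_A+r_C)$.

\subsection{Slacks and Feasibility}

Extend $x\in\R^n$ to $\hat x\in\R^N$ by giving each row $\ell$ the value $\hat x_\ell:=(Q\otimes x)_\ell$.
The \emph{slack} of an edge $e=\{\ell,j\}$ is
\[
\sigma_e(x):=\hat x_\ell-x_j-q_{\ell,j}\geq0.
\]
Edges of slack zero are \emph{tight}, and they form a graph $\G(x)$ on $N$.
Call $\{w_i,j\}$ \emph{positive} if $a^+_{i,j}=a_{i,j}$, and call all edges at $U$ positive as well.
A constraint holds exactly when its largest term occurs on the left-hand side, so
\begin{equation}\label{eq:feas}
x\in S\iff\text{every row has a positive edge in }\G(x).
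\end{equation}
Since slacks are continuous,
\begin{equation}\label{eq:near}
\G(y)\subset\G(x)\quad\text{for all $y$ sufficiently close to $x$}.
\end{equation}
The graph $\G(x)$ is the simple undirected graph underlying the tangent digraph of~\cite{Nishida}.
Its positive edges at $W$ correspond to the arcs that enter $W$.

\subsection{Linearization of Objective Function}

Define $\mu\in\Z^N$ by $\mu_{u_k}:=\mu^+_k$, $\mu_j:=-\mu^-_j$, and $\mu_{w_i}:=0$.
The \emph{weight} of $X\subset N$ is $\mu(X):=\sum_{v\in X}\mu_v$.
Then
\begin{equation}\label{eq:lin}
f(x)=\langle\mu,\hat x\rangle,\qquad\mu(N)=0.
\end{equation}
For $\xi\in\R^N$, write $\{\xi>\theta\}:=\{v\in N:\xi_v>\theta\}$.
With $\theta_0:=\min_v\xi_v$ we have $\xi=\theta_0\chi_N+\int_{\theta_0}^\infty\chi_{\{\xi>\theta\}}\,d\theta$.
As $\mu(N)=0$, it follows that
\begin{equation}\label{eq:level}
\langle\mu,\xi\rangle=\int_{-\infty}^{\infty}\mu(\{\xi>\theta\})\,d\theta.
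\end{equation}

\section{Finding Local Optima}

\subsection{Characterization of Local Optima}

Fix $x\in S$.
A set $J\subset V$ is a \emph{feasible descent direction} if $x+\delta\chi_J\in S$ and $f(x+\delta\chi_J)<f(x)$ for all small $\delta>0$.
Let $\overline J$ consist of $J$ and its neighbors in $\G(x)$, and define the step size
\[
\delta(J,x):=\min\{\sigma_e(x): e=\{\ell,j\}\in\G,\ j\in J,\ \ell\notin\overline J\}>0,
\]
where $\min\emptyset=\infty$.
We call $X\subset N$ \emph{admissible} if
\begin{enumerate}
\item[(A1)] every tight edge whose column is in $X$ has its row in $X$, and
\item[(A2)] every row in $X$ has a tight positive edge to a column in $X$.
\end{enumerate}
These conditions force $X=\overline{X\cap V}$.
Every set of the form $\overline J$ satisfies (A1).

\begin{lemma}\label{lem:step}
Let $y=x+\delta\chi_J$, where $\delta$ is real and $0<\delta\leq\delta(J,x)$.
Then $\hat y=\hat x+\delta\chi_{\overline J}$ and $f(y)=f(x)+\delta\mu(\overline J)$.
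Moreover, $y\in S$ if and only if $\overline J$ is admissible.
\end{lemma}

\begin{proof}
In a row outside $\overline J$, no raised term exceeds the old maximum, so the row keeps its value and loses no tight edge.
The value of a row in $\overline J$ grows by $\delta$, and its tight edges at $y$ are exactly its tight edges at $x$ that end in $J$.
Now apply~\eqref{eq:feas} and~\eqref{eq:lin}.
\end{proof}

\begin{theorem}[{\cite[Theorems 4.1 and 4.2]{Nishida}}]\label{thm:local}
A set $J\subset V$ is a feasible descent direction at $x\in S$ if and only if $\overline J$ is admissible and $\mu(\overline J)<0$.
If $x$ is not a local optimum, such a set exists.
\end{theorem}

\begin{proof}
The first assertion follows from Lemma~\ref{lem:step}.
For the second, use~\eqref{eq:near} to choose $y\in S$ with $f(y)<f(x)$ and $\G(y)\subset\G(x)$, and put $\xi:=\hat y-\hat x$.
On each edge $e=\{\ell,j\}$ of $\G(x)$ we have $\xi_\ell-\xi_j=\sigma_e(y)\geq0$.
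By~\eqref{eq:feas} for $y$, equality holds on some positive edge of $\G(x)$ at every row.
These two facts give (A1) and (A2) for all sets $\{\xi>\theta\}$.
Since $\langle\mu,\xi\rangle<0$, one of these sets has negative weight by~\eqref{eq:level}.
\end{proof}

In the notation of~\cite{Nishida}, $\mu(\overline J)$ is $\mu(J,x)$, and (A2) for $\overline J$ is Property~1 of Theorem~4.2.
The steps there range up to $\epsilon(x)$, the least positive difference between two terms of a row of $Q\otimes x$.
Lemma~\ref{lem:step} covers this range because $\epsilon(x)\leq\delta(J,x)$.

\subsection{Reformulation by Minimum $s$-$t$ Cuts}

Select one tight positive edge $\{w_i,j_i\}$ at each $w_i$, and form a network on $N\cup\{s,t\}$.
It has arcs $(s,u_k)$ of capacity $\mu^+_k$, arcs $(j,t)$ of capacity $\mu^-_j$, and the following \emph{inner} arcs of capacity $D$: the selected arcs $(j_i,w_i)$, the arcs $(u_k,j)$ for tight edges at $U$, and the arcs $(w_i,j)$ with $a^-_{i,j}+x_j=\hat x_{w_i}$.

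\begin{corollary}[{\cite[Theorem 4.5]{Nishida}}]\label{cor:cut}
A point $x\in S$ is a local optimum if and only if the minimum cut has capacity $D$ for every selection.
The columns on the sink side of any cut of smaller capacity form a feasible descent direction.
\end{corollary}

\begin{proof}
The cut with sink side $X\cup\{t\}$ has capacity $D+\mu(X)$ if no inner arc enters $X$, and at least $D$ otherwise.
For $X=\emptyset$ the capacity is $D$.

If $x$ is not a local optimum, take an admissible $X$ with $\mu(X)<0$, and select at its rows the edges given by (A2).
No inner arc enters $X$, so the capacity is below $D$.
Conversely, suppose that $X$ gives a capacity below $D$, and put $J:=X\cap V$.
Then $\mu(X)<0$ and no inner arc enters $X$.
A row with a tight non-positive edge to $J$ lies in $X$, so its selected edge ends in $J$.
Thus $\overline J$ is admissible.
Also $\overline J\cap U\subset X$, which gives $\mu(\overline J)\leq\mu(X)<0$.
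\end{proof}

\section{Non-degenerate Problems}

The tropical determinant of a square submatrix of $Q$ is the maximum of $\sum_\ell q_{\ell,\pi(\ell)}$ over the bijections $\pi$ from its rows to its columns.
The TLFacP is \emph{non-degenerate} if every such maximum that is finite is attained by only one bijection.

\begin{proposition}[{\cite[Proposition 5.1]{Nishida}}]\label{prop:acyclic}
In a non-degenerate problem, $\G(x)$ is always a forest.
\end{proposition}

\begin{proof}
Suppose that $\G(x)$ has a cycle with row set $L$ and column set $K$.
Every bijection $\pi:L\to K$ satisfies $\sum_{\ell\in L}q_{\ell,\pi(\ell)}\leq\sum_{\ell\in L}\hat x_\ell-\sum_{j\in K}x_j$.
Both perfect matchings of the cycle attain equality, contrary to non-degeneracy.
\end{proof}

Let $x\in S$ be such that $\G(x)$ is a forest.
For a tight edge $e$, let $X_e$ be the vertex set of the component of $\G(x)-e$ that contains the row of $e$.
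Call $e$ \emph{removable} if every row still has a positive edge in $\G(x)-e$.
The \emph{elementary sets} are the vertex sets of the components of $\G(x)$ and the sets $X_e$ with $e$ removable.

\begin{theorem}\label{thm:forest}
Let $x\in S$, and let $\G(x)$ be a forest.
If an elementary set $X$ has negative weight, then $X\cap V$ is a feasible descent direction.
If none has negative weight, then $x$ is a local optimum.
\end{theorem}

\begin{proof}
Components are admissible by~\eqref{eq:feas}.
The only tight edge leaving $X_e$ is $e$, whose row is in $X_e$, so $X_e$ is admissible when $e$ is removable.
Lemma~\ref{lem:step} gives the first assertion.

Suppose that no elementary set has negative weight.
The weights of the components add up to $\mu(N)=0$, so they all vanish.
For $y\in\R^n$, compare the vectors
\[
\hat y-\hat x\qquad\text{and}\qquad\sum_{e\in\G(x)}\sigma_e(y)\chi_{X_e}.
\]
On each edge $e$ of $\G(x)$, the row entry minus the column entry is $\sigma_e(y)$ in both vectors.
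Their difference is therefore constant on each component, and hence orthogonal to $\mu$.
By~\eqref{eq:lin},
\begin{equation}\label{eq:key}
f(y)-f(x)=\sum_{e\in\G(x)}\mu(X_e)\,\sigma_e(y).
\end{equation}
Now let $y\in S$ be close to $x$.
If $\sigma_e(y)>0$, then $\G(y)\subset\G(x)-e$ by~\eqref{eq:near}, so $e$ is removable by~\eqref{eq:feas}.
Thus every term of~\eqref{eq:key} is nonnegative.
\end{proof}

When $\G(x)$ is a spanning tree, its only component has weight zero, and only the sets $X_e$ matter.
Every removable edge belongs to the set $E^\circ(x)$ of~\cite{Nishida}, so Theorem~\ref{thm:forest} contains \cite[Theorem 5.4]{Nishida}.

\begin{example}
Minimize $x_1-x_3$ subject to $\max(x_1,x_2)\geq x_3$, with one objective row $u$ and one constraint row $w$.
At $x=0$ the tight edges are $u1,w1,w2,w3$, and~\eqref{eq:key} reads
\[
f(y)=\sigma_{u1}(y)-\sigma_{w1}(y)+\sigma_{w3}(y).
\]
The edge $w1$ is removable because $w2$ is positive, so $X_{w1}\cap V=\{2,3\}$ is a feasible descent direction.
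For the constraint $x_1\geq\max(x_2,x_3)$, the graph and the identity are the same, but $w1$ is not removable.
In that case $0$ is a local optimum.
\end{example}

The next lemma tells us when to stop descending.

\begin{lemma}\label{lem:low}
If an integer instance has a point $x\in S$ with $f(x)<-2nMD$, then it is unbounded below.
\end{lemma}

\begin{proof}
The numbers within distance $M$ of some $x_j$ form a set of length at most $2nM$, and every subset of $N$ has weight at least $-D$.
By~\eqref{eq:level} with $\xi=\hat x$, there is therefore a $\theta$ with $|\theta-x_j|>M$ for all $j$ such that $X:=\{\hat x>\theta\}$ has negative weight.
No tight edge leaves $X$, since the values at its two ends differ by at most $M$.
Hence $X$ is admissible by~\eqref{eq:feas}.
Every edge $\{\ell,j\}$ of $\G$ with $j\in X$ has $\hat x_\ell\geq x_j-M>\theta$, so $\delta(X\cap V,x)=\infty$.
By Lemma~\ref{lem:step}, $f$ tends to $-\infty$ along a ray in $S$.
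\end{proof}

\begin{algorithm}[H]
\caption{Descent from an integer point $x\in S$}\label{alg}
\begin{algorithmic}[1]
\WHILE{$f(x)\geq-2nMD$}
\STATE If no elementary set has negative weight, return $x$
\STATE Choose an elementary set $X$ with $\mu(X)<0$, and put $J:=X\cap V$
\STATE If $\delta(J,x)=\infty$, return ``unbounded''
\STATE $x\leftarrow x+\delta(J,x)\chi_J$
\ENDWHILE
\STATE Return ``unbounded''
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Section 5]{Nishida}}]\label{thm:main}
Let the TLFacP be non-degenerate.
\begin{enumerate}
\item Given $x\in S$, one can in $O(r_A+r_C)$ time either verify that $x$ is a local optimum or find a feasible descent direction $J$ together with $\delta(J,x)$.
\item For an integer instance, one can in $O((m+n)(r_A+r_C)MD)$ time find a local optimum or detect that the problem is infeasible or unbounded below.
\end{enumerate}
\end{theorem}

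\begin{proof}
1. Scanning the edges of $\G$ gives $\hat x$, $f(x)$, the slacks, and the number of tight positive edges at each row, which identifies the removable edges.
Root each tree of $\G(x)$ and add up the weights from the leaves.
This gives the weights of all elementary sets, because $X_e$ is either the subtree below $e$ or the rest of its component.
Apply Theorem~\ref{thm:forest}, and compute $\delta(J,x)$ in one more scan.

2. Compute the solution $x$ of Corollary~\ref{cor:start}; this fits within the bound since $m+n=O(r_A+r_C)$.
If its support misses some $j$ with $\mu^-_j>0$, the problem is infeasible.
Otherwise, if $(C\otimes x)_k=-\infty$ for some $k$ with $\mu^+_k>0$, then $f(x)=-\infty$ and we stop.
In the remaining case, delete the columns outside the support and the rows left without a finite entry.
Only vertices of weight zero disappear, and non-degeneracy is preserved.
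We now have an integer point $x\in S$ with $f(x)\leq(m+n+1)MD$.

Run Algorithm~\ref{alg}.
Its answer is correct by Theorem~\ref{thm:forest} and Lemmas~\ref{lem:step} and~\ref{lem:low}.
Each step size is a positive integer, so $x$ stays integral and $f$ drops by at least one per step.
There are thus at most $(m+3n+1)MD+1$ iterations, each taking $O(r_A+r_C)$ time.
\end{proof}

\begin{remark}
If the initial graph $\G(x)$ is a spanning tree, Algorithm~\ref{alg} performs the pivots of~\cite{Nishida}, and the count given there follows as well.
By Lemma~\ref{lem:step}, a step along $X_e$ keeps all edges of $\G(x)-e$ tight, and an edge attaining $\delta(J,x)$ rejoins the two parts.
So $\G(x)$ remains a spanning tree.
Now $f(x)$ is a sum of $D$ differences $\hat x_{u_k}-x_j$, each of which is a signed sum of at most $2n-1$ entries of $Q$ along a tree path.
Hence $f(x)$ is an integer with $|f(x)|\leq(2n-1)MD$, and there are at most $(4n-2)MD$ pivots.
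\end{remark}

\section{Conclusions}

We have reproved Nishida's optimality criteria and complexity bound by treating $f$ as a linear function of the row and column values.
The non-convexity of the constraints enters only through~\eqref{eq:feas}: each row must keep a tight positive edge.
Our argument relies on the explicit form~\eqref{eq:obj}, whereas the proof of \cite[Theorem 4.1]{Nishida} uses $f$ only through its L-convexity.
Non-degeneracy is used only to exclude cycles of tight edges.
When such cycles occur, Theorem~\ref{thm:local} still applies, but it does not give an efficient optimality test.

\end{document}
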